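# A SHORT PROOF OF JONES'S THEOREM ON GREEDY APPROXIMATION IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Jones's $O(1/\sqrt n)$ bound for relaxed greedy sequences is proved by one substitution and one telescoping sum. The inequality defining a greedy step is made affine in the element being added, and the target itself is then substituted for that element. The argument covers every relaxed sequence, retains the dependence on the initial error and gives a bound which can be attained at every step. The same substitution gives a direct proof of Jones's convergence criterion.

**1. Introduction.** We study approximations $f_n$ to a point $f$ of a real Hilbert space, each at least as accurate as every convex combination of its predecessor with one member of a prescribed set.

EXAMPLE. Let $f$ be a regression function in $L_2(P)$, where $P$ is the distribution of the predictors in $R^d$. Relaxed projection pursuit takes

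$$f_{n+1}(x)=(1-\alpha)f_n(x)+\alpha\,\psi(a\cdot x),$$

with the weight $\alpha\in[0,1]$, the direction $a$ and the univariate function $\psi$ fitted to $f$ by least squares. If $\psi$ must be a multiple of a translate of a fixed activation function, the procedure builds a neural network one unit at a time.

Jones [6] proved that the error is $O(1/\sqrt n)$ when $f$ is in the closed convex hull of a bounded set of admissible elements. He approximates $f$ by a finite convex combination, selects a term whose inner product with the current error is below a tolerance, removes the tolerance, optimizes $\alpha$ and solves a nonlinear recursion by taking reciprocals. A recent treatment of a line search variant [3] also proceeds by selection, optimization and reciprocals. Barron [1] improved the constant to that of Maurey's sampling argument, and DeVore and Temlyakov [4] used the preassigned weights $1/n$.

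The simplest proof for such algorithms known to us, and the closest to ours, is that of Barron, Cohen, Dahmen and DeVore ([2], Theorem 2.2). They choose an expansion of $f$ which is optimal to within $\varepsilon$, expand the squared error, average over the expansion, let $\varepsilon\to0$ and finish with a separate induction on numerical sequences. There is also a very short folklore argument, recorded in [5], Section 3, which bounds the growth of a squared partial sum as in the perceptron theorem [8]. As it stands it proves less than Jones's theorem: it constructs one particular sequence, and it needs the target to lie in the convex hull itself.

Our proof uses no representation of $f$, no selection of a good element, no limit and no optimization. We add to the greedy inequality the slack in the norm constraint. This makes the inequality affine, so that it holds at $f$, and what it says there telescopes.

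The ingredients are old. Passing a linear inequality to a closed convex hull is standard in this subject [3, 4]. Rescaling the error by the number of steps is the idea of the folklore argument. The one-step estimates (3) and (7) below occur, for particular weights, in [2], (2.45). What we contribute is the shorter route to these estimates, and from them to both results of [6] in full.

**2. Preliminaries.** Fix a real Hilbert space $H$, a target $f\in H$, a sequence $f_0,f_1,\ldots$ in $H$ and nonempty sets $\mathscr P_0,\mathscr P_1,\ldots\subset H$. Write

$$e_n=\|f_n-f\|,\qquad r_n=\inf_{0\le\alpha\le1,\ g\in\mathscr P_n}\|(1-\alpha)f_n+\alpha g-f\|.\tag{1}$$

The infimum need not be attained. We use the terminology of [6].

DEFINITION. The sequence is *relaxed* if $e_{n+1}\le r_n$ for all $n$, and *asymptotically relaxed* if $\limsup(e_{n+1}-r_n)\le0$.

Nothing is assumed about how $f_{n+1}$ is produced. The choice $\alpha=0$ shows that $r_n\le e_n$. A relaxed sequence with $e_0=0$ is therefore constantly equal to $f$, and for rates we may suppose $e_0>0$.

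**3. Convergence results.** We treat the convergence criterion first and then the rate. The two proofs can be read independently.

LEMMA. *Let $K=\bigcup_N\operatorname{conv}\bigl(\bigcap_{n\ge N}\mathscr P_n\bigr)$. Every asymptotically relaxed sequence satisfies $\limsup e_n\le\operatorname{dist}(f,K)$. In particular, when $f\in\overline K$, asymptotic relaxation is equivalent to $f_n\to f$.*

The last assertion is the lemma of [6], proved there by contradiction along two subsequences. Greedy approximation of targets outside the hull was studied in [7].

PROOF OF LEMMA. Take $h\in K$ and put $\delta=\|h-f\|$. Then $h$ is in the convex hull of a finite set $\mathscr G$ which lies in $\mathscr P_n$ for all large $n$. Let $B=\max_{g\in\mathscr G}\|g\|$. For such $n$, for $t\ge0$ and for $g\in\mathscr G$, the weight $\alpha=1/(t+1)$ in (1) gives

$$(t+1)^2r_n^2\le\|t(f_n-f)+g-f\|^2+B^2-\|g\|^2.\tag{2}$$

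The terms $\|g\|^2$ on the right cancel, leaving an affine function of $g$. So (2) holds at $g=h$, whence

$$(t+1)^2r_n^2\le(te_n+\delta)^2+B^2.\tag{3}$$

Let $\rho=\limsup e_n$. By asymptotic relaxation $\rho\le\limsup r_n$, and this is finite by (3) with $t=0$. Hence $(t+1)^2\rho^2\le(t\rho+\delta)^2+B^2$ for all $t\ge0$. Cancel $t^2\rho^2$, divide by $2t$ and let $t\to\infty$. The result is $\rho^2\le\rho\delta$, so $\rho\le\delta$, which proves the first assertion. For the converse part of the second, note that $e_{n+1}-r_n\le e_{n+1}$. □

We come to the main result. Its hypotheses are exactly those of the theorem in [6].

THEOREM. *Let $\mathscr G\subset\mathscr P_n$ for all $n$, let $\|g\|\le B$ on $\mathscr G$, and let $f$ belong to the closed convex hull of $\mathscr G$, so that $V=B^2-\|f\|^2\ge0$. Then every relaxed sequence with $e_0>0$ satisfies*

$$e_n^2\le\frac{V}{n+V/e_0^2}\le\frac Vn,\qquad n\ge1.\tag{4}$$

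The middle expression increases with $V$, and $V\le M^2$ for $M=B+\|f\|$. Thus (4) implies

$$e_n^2\le\frac{M^2}{n+M^2/e_0^2},\tag{5}$$

which is Jones's bound ([6], (5)).

PROOF. For $k\ge0$, $t\ge0$ and $g\in\mathscr G$, take $\alpha=1/(t+1)$ in (1) and add the nonnegative number $B^2-\|g\|^2$:

$$(t+1)^2r_k^2\le\|t(f_k-f)+g-f\|^2+B^2-\|g\|^2.\tag{6}$$

Since $\|x+g\|^2-\|g\|^2=\|x\|^2+2(x,g)$, the right side is continuous and affine in $g$. The points $g\in H$ satisfying (6) therefore form a closed convex set, and we may substitute $g=f$:

$$(t+1)^2r_k^2\le t^2e_k^2+V.\tag{7}$$

Put $s=V/e_0^2$ and $t=s+k$, use $e_{k+1}\le r_k$, and sum over $0\le k<n$:

$$(s+n)^2e_n^2\le s^2e_0^2+nV=(s+n)V.\qquad\square$$

The usual orthonormal example shows that nothing has been lost. Let $\mathscr P_n=\mathscr G=\{u_0,u_1,\ldots\}$ be orthonormal, let $f=0$ and let $f_n=(u_0+\cdots+u_n)/(n+1)$. Then $e_n^2=1/(n+1)$, so $f$ is in the closed convex hull of $\mathscr G$, and $B=V=e_0=1$. Each competitor in (1) is a convex combination of at most $n+2$ of the $u_j$, and so has squared norm at least $1/(n+2)$ by the Cauchy–Schwarz inequality. The sequence is thus relaxed, and both (5) and the first inequality in (4) are equalities for every $n$.

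Inexact steps need no further argument, because (7) holds for any sequence. If $e_{k+1}^2\le r_k^2+\varepsilon_k$, summing with $t=k$ gives

$$e_n^2\le\frac Vn+\frac1{n^2}\sum_{k=0}^{n-1}(k+1)^2\varepsilon_k.$$

The rate therefore persists when $\varepsilon_k=O(k^{-2})$, the order of tolerance allowed in [1]. Since $r_k^2\le V$ by (7) with $t=0$, it is enough that $e_{k+1}\le r_k+O(k^{-2})$.

**4. Applications to projection pursuit and neural networks.** We indicate how the upper bounds in the applications of [6] follow. Let $H=L_2(P)$ for a probability measure $P$ on $R^d$.

Suppose first that $P$ is absolutely continuous and that $f$ and its Fourier transform $\hat f$ are Lebesgue integrable. Put $C=(2\pi)^{-d}\|\hat f\|_1$, and let $\mathscr G$ consist of the ridge functions $C\cos(\omega\cdot x+b)$, each of norm at most $C$. Fourier inversion expresses $f$ as an average of members of $\mathscr G$. By Fubini's theorem, $(v,f)\le\sup_{g\in\mathscr G}(v,g)$ for all $v\in H$, so the separation theorem places $f$ in the closed convex hull of $\mathscr G$. Relaxed projection pursuit therefore satisfies

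$$\|f_n-f\|^2\le\frac{C^2-\|f\|^2}{n}.\tag{8}$$

For networks, let $\sigma$ be measurable with $|\sigma|\le1$, and let each $\mathscr P_n$ consist of all units $c\,\sigma(a\cdot x-b)$. The set $K$ is then their linear span. If this span is dense, the lemma shows that asymptotically relaxed training converges for every target. Suppose instead that $f(x)=\sum_i c_i\sigma(a_i\cdot x-b_i)$ with $C=\sum_i|c_i|<\infty$, and take $\mathscr G=\{\pm C\sigma(a\cdot x-b)\}$. The partial sums of the series lie in the convex hull of $\mathscr G$ and converge uniformly to $f$. Hence relaxed training satisfies (8) with this value of $C$.

## REFERENCES

[1] BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

[2] BARRON, A. R., COHEN, A., DAHMEN, W. and DEVORE, R. A. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* **36** 64–94.

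[3] BERNÁ, P. M. and GARCÍA, A. (2026). Convergence analysis of greedy algorithms with adaptive relaxation in Hilbert spaces. arXiv:2602.01421.

[4] DEVORE, R. A. and TEMLYAKOV, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* **5** 173–187.

[5] IVANOV, G. (2019). Approximate Carathéodory's theorem in uniformly smooth Banach spaces. arXiv:1904.06729.

[6] JONES, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* **20** 608–613.

[7] LEE, W. S., BARTLETT, P. L. and WILLIAMSON, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inform. Theory* **42** 2118–2132.

[8] NOVIKOFF, A. B. J. (1963). On convergence proofs for perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata* 615–622. Polytechnic Press, Brooklyn.
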